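# A short proof of asymptotic optimality for model averaging of locally fitted varying coefficient quantile regression models

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhan, Li, Yang and Lin (2023) combine semiparametric varying coefficient quantile regressions by cross-validation. Their main theorem states that the selected weights asymptotically minimize the quantile prediction error, uniformly over a compact range of quantile levels. We give a short proof by showing that, for their locally fitted candidates, all weight vectors in the simplex are asymptotically optimal simultaneously. The reason is that every average of the candidates is a feasible point in the minimization problem defining each candidate. We use only consequences of their assumptions and of conditions implicit in their setting: fixed dimension, an integrable response, a positive index density, moment bounds uniform in the index, and bandwidths with $h_j\to0$ and $nh_j^2\to\infty$. The proof needs no pseudo-true parameters and no analysis of the cross-validation criterion.

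**Keywords** Asymptotic optimality · Convexity · Model averaging · Quantile regression · Varying coefficient

## 1 Introduction

Quantile regression (Koenker and Bassett 1978) describes how covariates act on different parts of a response distribution. Varying coefficient versions let these effects depend on an index variable (Cai and Xu 2008; Kai et al. 2011). To avoid deciding which effects vary, Zhan et al. (2023) fit $p$ sub-models, each with one varying coefficient, and average them with cross-validation weights. Their Theorems 3 and 4 state that the resulting quantile prediction error (QPE), divided by that of the best weights, tends to one in probability.

The usual proof of such a result compares the cross-validation criterion with the prediction error, as in Lu and Su (2015). Zhan et al. (2023) first show consistency for pseudo-true parameters. They then split the difference between the two criteria into five terms, bound each, and repeat the argument to obtain uniformity in the quantile level. Yu et al. (2024) and Wan et al. (2025) make a similar comparison for general Lipschitz losses. Their optimality theorems take convergence of the candidates as a hypothesis, which would still have to be verified for kernel fits.

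In this paper we avoid the comparison. Zhan et al. (2023) estimate all coefficients of a sub-model locally, including those called constant. The coefficient vector of any average, completed by a zero slope, therefore competes in the local problem of every sub-model. When the bandwidths shrink, it follows that each candidate predicts asymptotically at least as well as each average. By convexity, an average predicts at least as well as the worst candidate. Hence the QPE is asymptotically constant on the simplex, under the conditions listed in Section 2.1.

The closest observation we know is that of Xu et al. (2023). They note that optimality in prediction error says little when a candidate is correct or asymptotically correct, because the noise term dominates. Here all candidates may remain misspecified in the limit. That an average has varying coefficient form is Remark 1 of Zhan et al. (2023), and consistency for arbitrary convex weights appears for localized support vector machines in Dumpert (2017). Our supporting devices are classical: centering the loss (Huber 1967), confining a minimizer by convexity (Pollard 1991; Zhou and Wu 2009), and treating kernel bias in $L_1$ (Devroye and Györfi 1985). The only result quoted from empirical process theory is a textbook maximal inequality.

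Section 2 describes the estimator and states the results, and Section 3 discusses their scope. The Appendix contains the proofs.

## 2 Methodology

Let $Y$ be a response, $\mathbf X\in\mathbb R^p$ a covariate vector with $p$ fixed, and $U$ a scalar index. Write $F(\cdot\mid\mathbf X,U)$ and $Q_\tau(\mathbf X,U)$ for the conditional distribution function and conditional $\tau$th quantile of $Y$. The check loss is $\rho_\tau(e)=e(\tau-1\{e\le0\})$.

The level $\tau$ ranges over $\mathcal T=[t_1,t_2]\subset(0,1)$, where $t_1=t_2$ is allowed. No model is assumed for $Q_\tau$.

### 2.1 Candidate models and estimation

The sample is $\mathcal D_n=\{(Y_i,\mathbf X_i,U_i)\}_{i=1}^n$. At each point $u$, the $j$th candidate is fitted by minimizing

$$
\frac1n\sum_{i=1}^n\rho_\tau\Big(Y_i-\mathbf X_i^\top\theta-b\,X_{ij}\frac{U_i-u}{h_j}\Big)K_{h_j}(U_i-u) \tag{1}
$$

over $\gamma=(\theta,b)\in\mathbb R^p\times\mathbb R$, where $K_h(\cdot)=K(\cdot/h)/h$. This is criterion (1) of Zhan et al. (2023). In their notation, $\theta$ has $j$th coordinate $a_j$ and remaining coordinates $\beta_{jk}$, and $b=h_jb_j$.

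Let $\widehat\gamma_j(u)=(\widehat\theta_j(u),\widehat b_j(u))$ be any measurable choice of minimizer, with the dependence on $\tau$ suppressed. The candidate predictor is $\widehat Q^{(j)}_\tau(\mathbf x,u)=\mathbf x^\top\widehat\theta_j(u)$.

We work under the following conditions.

**(C1)** The observations are i.i.d. copies of $(Y,\mathbf X,U)$, $E|Y|<\infty$, and $Y$ has a conditional density given $(\mathbf X,U)$ bounded by $C_f$.

**(C2)** The support $\mathcal U$ of $U$ is a compact interval, on which the density $f_U$ is bounded above and away from zero.

**(C3)** The eigenvalues of $E(\mathbf X\mathbf X^\top\mid U=u)$ are bounded above and away from zero on $\mathcal U$, and $E\|\mathbf X\|^8<\infty$.

**(C4)** There are $\eta>0$ and $G=G(\mathbf X,U)\ge0$ with $EG^4<\infty$ such that, almost surely,

$$F(-G\mid\mathbf X,U)\le t_1-\eta,\qquad F(G\mid\mathbf X,U)\ge t_2+\eta.$$

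**(C5)** The kernel $K$ is a compactly supported, symmetric, Lipschitz density. The bandwidths are nonrandom, with $h_j\to0$ and $nh_j^2\to\infty$.

***Remark 1*** These conditions follow from Assumptions (A1)–(A11) of Zhan et al. (2023), read with the conventions of Remark 2.

- Their (A1), (A2), (A4) and (A6) give (C1), (C2) and (C5).
- Their (A9) bounds the eigenvalues of a matrix $\mathbf D_{(j)}(u)$. Up to a permutation of coordinates, it equals $E(\psi^2\mathbf X\mathbf X^\top\mid U=u)$, where $\psi^2\in\{\tau^2,(1-\tau)^2\}$. Together with the eighth moments in (A10), this gives (C3).
- From (A7) we need only that, for $\tau=t_1,t_2$, the conditional density of $Y-Q_\tau$ is at least some $c>0$ on some interval $[-\delta,\delta]$. Then (C4) holds with $G=|Q_{t_1}|+|Q_{t_2}|+\delta$ and $\eta=c\delta$, since $EQ_\tau^4<\infty$ by (A10).

Assumptions (A3), (A5), (A8) and (A11) are not used. Neither is the part of (A9) concerning $\mathbf B_{(j)}(u)$. This matters because their matrices $\mathbf A_{(j)}(u)$ and $\mathbf B_{(j)}(u)$ are singular as printed: the regressor $(U-u)X_j$ vanishes given $U=u$.

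***Remark 2*** We make explicit four points that are not printed in their Theorems 3 and 4.

- The response is integrable. Otherwise the QPE is infinite.
- The density $f_U$ is positive on $\mathcal U$. Their proof of Theorem 1 needs this, and their Theorem 2 divides by $f_U(u)$. Continuity then gives the lower bound in (C2).
- The constants in the eigenvalue conditions do not depend on $u$. Their notation indicates this, and their proof of Theorem 3 takes such a constant outside an expectation over $U$.
- The bandwidths satisfy the condition of their Theorem 2, the only one they state for the estimator. Their proof of Theorem 1, on which optimality rests, also uses $h_j\to0$.

Some restriction on $f_U$ and $h_j$ is unavoidable. If the kernel window is empty for an interval of values of $u$, every vector minimizes (1) there, and the data do not determine the QPE.

### 2.2 Weight choice and asymptotic optimality

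Let $\mathcal H=\{\mathbf w\in[0,1]^p:\sum_jw_j=1\}$ and $\widehat\varphi_{\mathbf w}(u)=\sum_jw_j\widehat\theta_j(u)$. For $(Y,\mathbf X,U)$ independent of the sample, define

$$
QPE_{\tau,n}(\mathbf w)=E\Big[\rho_\tau\big(Y-\mathbf X^\top\widehat\varphi_{\mathbf w}(U)\big)\,\Big|\,\mathcal D_n\Big].
$$

Zhan et al. (2023) choose weights by fitting the candidates on $n_0$ observations and minimizing, over $\mathcal H$, the check loss on the others. Their $\widehat{\mathbf w}$ is the mean of these minimizers over several random splits. We use only the fact that $\widehat{\mathbf w}\in\mathcal H$.

**Theorem 1** *Under* (C1)–(C5), *as* $n\to\infty$,

$$
S_n:=\sup_{\tau\in\mathcal T}\ \sup_{\mathbf w,\mathbf w'\in\mathcal H}\big\{QPE_{\tau,n}(\mathbf w')-QPE_{\tau,n}(\mathbf w)\big\}=o_p(1).
$$

**Theorem 2** *Under* (C1)–(C5), *any weights* $\widehat{\mathbf w}\in\mathcal H$, *which may depend on* $\tau$, *the data and the random splits, satisfy*

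$$
\sup_{\tau\in\mathcal T}\frac{QPE_{\tau,n}(\widehat{\mathbf w})}{\inf_{\mathbf w\in\mathcal H}QPE_{\tau,n}(\mathbf w)}=1+o_p(1).
$$

For the cross-validation weights, $\mathcal T=\{\tau\}$ gives Theorem 3 of Zhan et al. (2023), and $\mathcal T=[t,1-t]$ gives their Theorem 4. There is no condition on $n_0$ or on the number of splits.

## 3 Concluding remarks

Under (C1)–(C5), asymptotic optimality comes from the way the candidates are fitted. Cross-validation shares it with equal weights and with any single candidate. Differences between weighting rules, such as those in the simulations of Zhan et al. (2023), must therefore be studied on a finer scale than this ratio.

Our argument uses shrinking bandwidths and the local estimation of all coefficients in (1). We make no claim for fixed bandwidths, or for the different estimator that refits the constant coefficients globally, as in Kai et al. (2011).

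## Appendix

### A.1. Proof of Theorem 1

We use the following standard maximal inequality.

**Lemma 1** *Let* $\xi,\xi_1,\dots,\xi_n$ *be i.i.d., and let* $g_a$, $a\in A\subset[-1,1]^d$, *be measurable functions with* $|g_a|\le B$ *and* $|g_a-g_{a'}|\le B\|a-a'\|$, *where* $EB^2(\xi)<\infty$. *Then, for a constant* $C_d$ *depending only on* $d$,

$$
E\sup_{a\in A}\Big|\frac1n\sum_{i=1}^ng_a(\xi_i)-Eg_a(\xi)\Big|^2\le\frac{C_d}{n}EB^2(\xi).
$$

This is a special case of Theorem 2.14.1 of van der Vaart and Wellner (1996). Indeed, in every $L_2$ norm and for $0<\epsilon\le1$, the class is covered by at most $(3\sqrt d/\epsilon)^d$ balls of radius $\epsilon\|B\|_2$.

**Notation.** Positive constants $c,C$ may change from line to line. They depend only on the law of $(Y,\mathbf X,U)$, the kernel and the quantities in (C1)–(C4). Rescaling $K$ and the bandwidths, we assume that $K$ vanishes outside $[-1,1]$. We take $n$ so large that $\mathcal U$ has length at least $2\max_jh_j$.

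Center the loss by setting

$$
\ell_\tau(y,a)=\rho_\tau(y-a)-\rho_\tau(y)=\int_0^a(1\{y\le z\}-\tau)\,dz. \tag{2}
$$

This function vanishes at $a=0$, is convex and $1$-Lipschitz in $a$, and is $|a|$-Lipschitz in $\tau$. Put

$$
m_\tau(\theta,u)=f_U(u)\,E[\ell_\tau(Y,\mathbf X^\top\theta)\mid U=u]
$$

for $u\in\mathcal U$, and $m_\tau(\theta,u)=0$ otherwise. Then $m_\tau$ is convex in $\theta$. By (C2) and (C3), $|m_\tau(\theta,u)|\le C\|\theta\|$, and $m_\tau(\theta,u)$ is Lipschitz in $(\tau,\theta)$ on bounded sets, uniformly in $u$.

Fix $j$, write $h=h_j$, and let $\mathbf e_j$ be the $j$th unit vector. For given $u$ and $\tau$, define

$$
\begin{aligned}
L_n(\gamma)&=\frac1n\sum_{i=1}^nK_h(U_i-u)\,\ell_\tau\Big(Y_i,\ \mathbf X_i^\top\theta+bX_{ij}\frac{U_i-u}{h}\Big),\\
L(\gamma)&=\int K(s)\,m_\tau(\theta+sb\,\mathbf e_j,u)\,ds.
\end{aligned}
$$

The function $L_n$ has the same minimizers as (1), and

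$$
EL_n(\gamma)=\int K(s)\,m_\tau(\theta+sb\,\mathbf e_j,u+hs)\,ds. \tag{3}
$$

Since $K$ has mean zero, Jensen's inequality shows that a slope cannot lower $L$:

$$
L(\theta,0)=m_\tau(\theta,u)\le L(\theta,b). \tag{4}
$$

We need two estimates: $L_n$ is close to $L$ on bounded sets, and the minimizers are not too large.

**Lemma 2** *Let* $\Delta_{j,r}(u)=\sup_{\tau\in\mathcal T,\|\gamma\|\le r}|L_n(\gamma)-L(\gamma)|$. *Under* (C1)–(C5), $E\int_{\mathcal U}\Delta_{j,r}(u)\,du\to0$ *for every fixed* $r>0$.

*Proof.* Cut $\mathcal U$ into consecutive cells $J$ of length $h$, the last possibly shorter. There are at most $C/h$ cells. Let $u_J$ be the left endpoint of $J$, let $J^+$ be the set of points within distance $h$ of $J$, and put

$$
D_J(r)=\sup_{u\in J,\ \tau\in\mathcal T,\ \|\gamma\|\le r}|L_n(\gamma)-EL_n(\gamma)|.
$$

Index the summands of $L_n$ by $a=((u-u_J)/h,\tau,\gamma/r)\in[-1,1]^{p+3}$. They vanish unless $U\in J^+$, in which case $|U-u|\le2h$. By the Lipschitz properties of $K$ and $\ell_\tau$, Lemma 1 applies with $B=Crh^{-1}\|\mathbf X\|1\{U\in J^+\}$. Conditions (C2) and (C3) give $EB^2\le Cr^2/h$, so

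$$
ED_J(r)^2\le\frac{Cr^2}{nh}\qquad\text{for all }r>0. \tag{5}
$$

For the bias, let

$$
\omega_r(v)=\int_{\mathcal U}\ \sup_{\tau\in\mathcal T,\ \|\theta\|\le2r}|m_\tau(\theta,u+v)-m_\tau(\theta,u)|\,du.
$$

Replacing the supremum by a maximum over a finite $\epsilon$-net changes $\omega_r(v)$ by $O(\epsilon)$, uniformly in $v$. For each point of the net, the integral tends to zero as $v\to0$, because translation is continuous in $L_1(\mathbb R)$. Thus $\omega_r(v)\to0$ as $v\to0$. By (3) and (5),

$$
E\int_{\mathcal U}\Delta_{j,r}(u)\,du\le\frac{Cr}{\sqrt{nh}}+\sup_{|v|\le h}\omega_r(v)\to0.\qquad\square
$$

**Lemma 3** *Under* (C1)–(C5), *there are nonrandom step functions* $R_{j,n}$ *with* $\int_{\mathcal U}R_{j,n}^2\le C$ *such that, with probability tending to one,* $\|\widehat\gamma_j(u)\|\le R_{j,n}(u)$ *for all* $u\in\mathcal U$ *and* $\tau\in\mathcal T$.

*Proof.* For each cell, define $M_J\ge1$ by

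$$
M_J^4=1+h^{-1}E\big[(\|\mathbf X\|^8+G^4)1\{U\in J^+\}\big].
$$

A point lies in at most four of the sets $J^+$, so $\sum_JM_J^4\le C/h$.

Fix $u\in J$. Write $E_uW=E[K_h(U-u)W]$ and $V=\mathbf X^\top\theta+bX_j(U-u)/h$. Since $E_u1\le C$, Hölder's inequality gives

$$
E_uG\le CM_J,\qquad E_uV^4\le C\|\gamma\|^4M_J^2.
$$

By (C2) and (C3),

$$
E_uV^2\ge c\int_{\{s:\,u+hs\in\mathcal U\}}K(s)\|\theta+sb\,\mathbf e_j\|^2ds\ge c\|\gamma\|^2.
$$

The last step holds because the range of integration contains $[0,1]$ or $[-1,0]$, and the integral over either interval is a fixed positive definite quadratic form in $\gamma$. From $E_uV^2\le(E_u|V|)^{2/3}(E_uV^4)^{1/3}$ we obtain $E_u|V|\ge c\|\gamma\|/M_J$.

By (C4), the function $F(z\mid\mathbf X,U)-\tau$ is at least $\eta$ for $z\ge G$ and at most $-\eta$ for $z\le-G$. Its absolute value never exceeds one. Hence (2) gives $E[\ell_\tau(Y,a)\mid\mathbf X,U]\ge\eta|a|-2G$ for all $a$. There are therefore fixed $c_1,C_1>0$ with

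$$
EL_n(\gamma)\ge c_1\|\gamma\|/M_J-C_1M_J\qquad(u\in J,\ \tau\in\mathcal T).
$$

Set $r_J=2C_1M_J^2/c_1$. If $D_J(r_J)<C_1M_J$, then $L_n(\gamma)>0=L_n(0)$ on the sphere $\|\gamma\|=r_J$. By convexity, every minimizer then lies inside that sphere. By (5) and Markov's inequality, the probability that $D_J(r_J)\ge C_1M_J$ for some $J$ is at most

$$
\sum_J\frac{CM_J^2}{nh}\le\frac{C}{nh^2}\to0.
$$

Take $R_{j,n}=r_J$ on $J$. Then $\int_{\mathcal U}R_{j,n}^2\le Ch\sum_JM_J^4\le C$. $\square$

**Proof of Theorem 1.** Let $R=\max_jR_{j,n}$, so that $\int_{\mathcal U}R^2\le C$. Work on the event that the bound of Lemma 3 holds for every $j$. There, all $\widehat\gamma_j(u)$ and all $\widehat\varphi_{\mathbf w}(u)$ have norm at most $R(u)$, and

$$
QPE_{\tau,n}(\mathbf w)=E\rho_\tau(Y)+\int_{\mathcal U}m_\tau(\widehat\varphi_{\mathbf w}(u),u)\,du. \tag{6}
$$

Fix $r>0$, and suppose first that $R(u)\le r$. The point $(\widehat\varphi_{\mathbf w}(u),0)$ is feasible in the $j$th minimization. Using (4) at both ends, and omitting the argument $u$, we get

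$$
\begin{aligned}
m_\tau(\widehat\theta_j)\le L(\widehat\gamma_j)&\le L_n(\widehat\gamma_j)+\Delta_{j,r}\\
&\le L_n(\widehat\varphi_{\mathbf w},0)+\Delta_{j,r}\le m_\tau(\widehat\varphi_{\mathbf w})+2\Delta_{j,r}.
\end{aligned}
$$

Average over $j$ with weights $w_j'$. Convexity of $m_\tau$ gives

$$
m_\tau(\widehat\varphi_{\mathbf w'})-m_\tau(\widehat\varphi_{\mathbf w})\le2\sum_{j=1}^p\Delta_{j,r}.
$$

If instead $R(u)>r$, the left side is at most $CR(u)\le CR(u)^2/r$.

Neither bound depends on $\tau$, $\mathbf w$ or $\mathbf w'$. Integrating and using (6),

$$
0\le S_n\le2\sum_{j=1}^p\int_{\mathcal U}\Delta_{j,r}(u)\,du+\frac Cr.
$$

For fixed $r$, the sum is $o_p(1)$ by Lemma 2. Since $r$ is arbitrary, $S_n=o_p(1)$. $\square$

### A.2. Proof of Theorem 2

Let $t=\min(t_1,1-t_2)$, so that $\rho_\tau(e)\ge t|e|$ for $\tau\in\mathcal T$. By (C1), for every $a$,

$$
P\big(|Y-a|>1/(4C_f)\mid\mathbf X,U\big)\ge\tfrac12.
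$$

The new observation is independent of $\mathcal D_n$, so $QPE_{\tau,n}(\mathbf w)\ge t/(8C_f)$ for all $\tau$ and $\mathbf w$. Consequently, on the event used in A.1, whose probability tends to one,

$$
1\le\sup_{\tau\in\mathcal T}\frac{QPE_{\tau,n}(\widehat{\mathbf w})}{\inf_{\mathbf w\in\mathcal H}QPE_{\tau,n}(\mathbf w)}\le1+\frac{8C_f}{t}S_n.
$$

The result follows from Theorem 1. $\square$
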